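# Deterministic Identification over Superposition and Two-Sender Binary-Input Multiple-Access Channels Is a Zero-Error Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic identification over finite $K$-sender multiple-access channels (MACs) is studied, where the receiver tests the message of each sender separately. The *skeleton* of a MAC is the noiseless MAC whose output is the row of the transition matrix selected by the inputs. Under maximal error and average input cost constraints, the identification capacity region is shown to equal the zero-error capacity region of the skeleton for two classes. The first consists of all MACs with two binary inputs. The second consists of all *superposition* MACs, with any number of senders, and includes additive-noise, additive-intensity, logistic and noisy-OR channels. The converse disproves the capacity regions previously reported for binary adder and multiplier channels. For arbitrary finite MACs, single-letter regions are determined in two relaxed models. With a cooperation facilitator of vanishing rate and no cost constraints, the region is the Shannon capacity region of the skeleton. If errors are averaged over the interfering messages and each cost budget exceeds the smallest letter cost, the region is an explicit hyperrectangle.

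## I. Introduction

In identification [1], [2], the receiver does not decode a message but tests whether a message of its own choice was sent. For *deterministic identification* (DI) over a discrete memoryless channel, the capacity is the logarithm of the number of distinct rows of the transition matrix [2]–[4]. Thus it only matters which inputs have the same output distribution, and the amount of noise is irrelevant.

We ask whether this principle survives in a multiple-access channel (MAC). The question goes back to Rosenberger, Ibrahim, Deppe and Ferrara [5], whose inner and outer bounds are the result recorded for this channel in the recent survey [6]. The difficulty is that the test for one sender has to work for every message of the other senders. Their rates can lie far above the Shannon capacity, so the interference cannot be decoded. It can also be correlated with the tested codeword, so it cannot be treated as noise.

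Here, we prove the principle for all MACs with two binary inputs, and for a class of $K$-sender MACs that we call superposition MACs. For these channels, the maximal-error DI capacity region is the zero-error capacity region of the noiseless channel with the same pattern of equal rows, which we call the skeleton. If all rows of such a channel are distinct, every sender attains its full input entropy at the same time, even with a binary output. The converse holds for every finite MAC, and it contradicts the lower bound and the three examples in [5].

Our codes spend a vanishing fraction of the rate on fixing the type of each codeword along all lines of a high-dimensional array. The receiver then obtains several independent unbiased estimates for each channel use, as if that use had been repeated. Products of these estimates cancel the interference in expectation. Disjoint recovery sets of this kind are familiar from locally recoverable codes with availability [7], [8], and multiplying independent unbiased estimates is classical [9]. The new point is that separate encoders can create such recovery sets for their joint input.

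We do not determine the maximal-error region of an arbitrary MAC without cooperation. For arbitrary finite MACs, we instead prove single-letter capacity theorems in two relaxed models. The first allows cooperation at vanishing rate and has no cost constraints; there, the principle holds for every channel. The second averages the error over the interfering messages and requires cost budgets above the smallest letter cost; there, a hyperrectangle of the kind proposed in [5] is correct.

## II. Setup and preliminaries

A $K$-MAC is a stochastic matrix $W:\boldsymbol{\mathcal X}\to\mathcal P(\mathcal Y)$, used without memory, where $\boldsymbol{\mathcal X}=\mathcal X_1\times\dots\times\mathcal X_K$. All alphabets are finite. Sender $k\in[K]$ emits $x_k^n$, and $\boldsymbol x_i=(x_{1,i},\dots,x_{K,i})$ is the input of the $i$-th channel use. The MAC is *injective* if its rows $W(\cdot|\boldsymbol x)$, $\boldsymbol x\in\boldsymbol{\mathcal X}$, are pairwise distinct. Logarithms are binary, $H_2$ is the binary entropy, and $d_H$ is the Hamming distance.

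### A. Deterministic identification codes

Sender $k$ has a cost function $\phi_k:\mathcal X_k\to\mathbb R_+$ and a budget $\Phi_k\ge\min\phi_k$. A word is *admissible* if its average cost is at most $\Phi_k$.

A DI code consists of encoders $f_k:[M_k]\to\mathcal X_k^n$ with admissible codewords, and of decisions $g_k(\boldsymbol m',y^n)\in\{0,1\}$. If $\boldsymbol m$ is sent and $\boldsymbol m'$ is tested, the error probability for sender $k$ is

$$
e_k(\boldsymbol m'|\boldsymbol m)=W^n\big(g_k(\boldsymbol m',Y^n)\ne\mathbb 1\{m'_k=m_k\}\,\big|\,\boldsymbol f(\boldsymbol m)\big).
$$

The *maximal error* is the maximum over $k,\boldsymbol m,\boldsymbol m'$. This is the criterion used in both directions of the proof of [5, Theorem 2]. (The total error in [5] is displayed with the quantifier $\forall k$, but is treated there as a union over $k$.)

A tuple $\boldsymbol R\in\mathbb R_+^K$ is achievable if, for every $\lambda>0$ and all large $n$, there is a code with $M_k\ge2^{nR_k}$ and maximal error at most $\lambda$. The closure of the set of achievable tuples is $\mathsf C_{\rm DI}(W,\boldsymbol\phi,\boldsymbol\Phi)$. We omit $\boldsymbol\phi,\boldsymbol\Phi$ when there are no constraints. It suffices to construct codes for the multiples of a fixed length, since codewords can be padded with a cheapest letter.

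### B. Skeletons and observables

The *skeleton* $W^\circ$ is the deterministic MAC with output $z(\boldsymbol x)=W(\cdot|\boldsymbol x)$. Codebooks $\mathcal C_k\subseteq\mathcal X_k^\ell$ are *uniquely decodable* if $\boldsymbol x^\ell\mapsto(z(\boldsymbol x_1),\dots,z(\boldsymbol x_\ell))$ is injective on $\mathcal C_1\times\dots\times\mathcal C_K$. The zero-error region $\mathsf C_0(W^\circ,\boldsymbol\phi,\boldsymbol\Phi)$ is the closure of the set of tuples with $0\le R_k\le\frac1\ell\log|\mathcal C_k|$ for some uniquely decodable codebooks of admissible words.

A function $h:\boldsymbol{\mathcal X}\to\mathbb C$ is *observable* if it has an unbiased estimator, that is,

$$
h(\boldsymbol x)=\sum_y t(y)W(y|\boldsymbol x)\quad\text{for some }t:\mathcal Y\to\mathbb C .
$$

Likewise, a function on a set of input sequences is observable if it equals $\mathbb E[t(Y^n)|\boldsymbol x^n]$ on that set. We use three facts.

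- Observables form a linear space containing the constants, and a real observable has a real estimator.
- A product of observables is observable if their estimators use disjoint sets of outputs, because the channel is memoryless.
- Some real observable takes distinct values on distinct rows. Indeed, $t$ only has to avoid finitely many hyperplanes.

### C. Previous results

The DI capacity for $K=1$ was found in [1] for the binary symmetric channel, in [2], [3] in general, and in [4] under cost constraints. Ahlswede and Cai [3] also gave a lower bound for arbitrarily varying channels (AVCs). In [5], their method was applied to the MAC by regarding the other senders as the state of an AVC. It was concluded that the region is a hyperrectangle whenever the partial channels, averaged over the other inputs, are injective.

For transmission, we need the Ahlswede–Liao theorem [10], [11] for $K$ senders [12, Chapter 4]. Applied to the skeleton, it states that the average-error capacity region $\mathsf C_{\rm T}(W^\circ)$ is the closed set of all $\boldsymbol R\in\mathbb R^K_+$ with

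$$
\sum_{k\in S}R_k\le H\big(z(\boldsymbol X)\,\big|\,X_{S^c},Q\big)\quad\text{for all }S\subseteq[K],\tag{1}
$$

for some finite-valued $Q$ given which $X_1,\dots,X_K$ are independent.

## III. Results

The main results concern the model of Section II-A and are given in Section III-A. Sections III-B and III-C treat the two relaxed models.

### A. Maximal error criterion

**Proposition 1.** *For every $K$-MAC, $\mathsf C_{\rm DI}(W,\boldsymbol\phi,\boldsymbol\Phi)\subseteq\mathsf C_0(W^\circ,\boldsymbol\phi,\boldsymbol\Phi)$.*

*Proof.* Suppose that $\boldsymbol m\ne\tilde{\boldsymbol m}$ produce the same skeleton output, and choose $k$ with $m_k\ne\tilde m_k$. Both tuples give $Y^n$ the same distribution, so $e_k(\boldsymbol m|\boldsymbol m)+e_k(\boldsymbol m|\tilde{\boldsymbol m})=1$. Hence a code with maximal error below $1/2$ has injective encoders and uniquely decodable codebooks. ∎

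*Remark 1.* Each of the three channels in [5, Section IV] has at most three distinct rows. Thus $R_1+R_2\le\log3$, whereas the region stated there is $[0,1]^2$. The error analysis in [5, Section V-B] needs the joint type of the codeword and the interference to be close to a product. Under maximal error, fixing the two marginal types does not ensure this.

Call a function on $\boldsymbol{\mathcal X}$ *split* if it has the form $\sum_k\alpha_k(x_k)$ with complex terms, or the form $\prod_k\alpha_k(x_k)$ with nowhere vanishing complex factors.

**Definition 1.** $W$ is a *superposition MAC* if there are a strictly positive observable $\omega$ and split functions $\theta_1,\dots,\theta_d$, with $d\ge0$, such that

1. each $\omega\theta_j$ is observable;
2. on each level set of $\theta=(\theta_1,\dots,\theta_d)$, the distinct rows of $W$ are linearly independent.

The second condition holds, in particular, when $\theta(\boldsymbol x)$ determines the row $W(\cdot|\boldsymbol x)$. Examples follow in Section IV.

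**Proposition 2.**

*a) If $W$ is an injective superposition MAC, then $(\log|\mathcal X_1|,\dots,\log|\mathcal X_K|)\in\mathsf C_{\rm DI}(W)$.*

*b) Let $K=2$ and $\mathcal X_1=\mathcal X_2=\{0,1\}$. If $W$ has exactly three distinct rows and $W(\cdot|0,0)=W(\cdot|0,1)$, then $\mathsf C_0(W^\circ,\boldsymbol\phi,\boldsymbol\Phi)\subseteq\mathsf C_{\rm DI}(W,\boldsymbol\phi,\boldsymbol\Phi)$.*

The proof is given in Section V.

**Theorem 1.** *Every superposition $K$-MAC satisfies*

$$
\mathsf C_{\rm DI}(W,\boldsymbol\phi,\boldsymbol\Phi)=\mathsf C_0(W^\circ,\boldsymbol\phi,\boldsymbol\Phi).\tag{2}
$$

*If it is also injective, this region is given by*

$$
0\le R_k\le\max_{p_{X_k}:\ \mathbb E[\phi_k(X_k)]\le\Phi_k}H(X_k),\qquad k\in[K].
$$

*Proof.* One inclusion is Proposition 1. For the other, take uniquely decodable codebooks $\mathcal C_k$ of admissible words of length $\ell$. Let $V$ be the restriction of $W^\ell$ to $\mathcal C_1\times\dots\times\mathcal C_K$, regarded as a MAC with input alphabets $\mathcal C_k$. Unique decodability means that $V$ is injective.

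We check that $V$ is a superposition MAC. Take the weight $\prod_i\omega(\boldsymbol x_i)$ and the split functions $\theta_j(\boldsymbol x_i)$, for $j\in[d]$ and $i\in[\ell]$. Condition 1 follows by multiplying estimators of different coordinates. On a level set, every row of $V$ is a tensor product whose $i$-th factor comes from a fixed linearly independent set. Distinct products of this kind are linearly independent, which gives Condition 2.

By Proposition 2a, the tuple $(\log|\mathcal C_k|)_k$ lies in $\mathsf C_{\rm DI}(V)$. A code for $V$ is an admissible code for $W$ of $\ell$ times the length, and (2) follows.

If $W$ is injective, all codebooks are uniquely decodable. Counting the admissible words by their types gives the last statement. ∎

**Theorem 2.** *Equation (2) holds for every MAC with two binary inputs and any finite output alphabet.*

*Proof.* If $W$ has at most two distinct rows, they are linearly independent, and Theorem 1 applies with $\omega=1$ and $d=0$.

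Otherwise, choose a real observable $u$ that takes distinct values on distinct rows, and write

$$
u(a,b)=c_0+c_1a+c_2b+c_3ab .
$$

If $c_3=0$, then $u$ is split. If $c_3\neq0$, then $u$ differs by a constant from the observable

$$
v(a,b)=c_3\,(a+c_2/c_3)(b+c_1/c_3),
$$

which is split unless a factor vanishes somewhere on $\{0,1\}$. Whenever $u$ or $v$ is split, Theorem 1 applies with $\omega=1$ and $d=1$.

If a factor vanishes, relabel senders and letters so that $v(0,0)=v(0,1)=0$. Then $W(\cdot|0,0)=W(\cdot|0,1)$, and there are exactly three distinct rows. Propositions 1 and 2b give (2). ∎

### B. Cooperation at vanishing rate

We use a cooperation facilitator in the sense of [13], [14], and impose no cost constraints. In an *$\epsilon$-assisted* code, the facilitator sees $\boldsymbol m$ and announces a value $J(\boldsymbol m)$ to all senders, where $J$ takes at most $2^{n\epsilon}$ values. Sender $k$ emits $f_k(m_k,J(\boldsymbol m))$. All maps are deterministic, the receiver is not told $J$, and the error is maximal. Let $\mathsf C^+_{\rm DI}(W)$ be the intersection of the resulting capacity regions over all $\epsilon>0$.

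**Theorem 3.** *Every finite $K$-MAC satisfies $\mathsf C^+_{\rm DI}(W)=\mathsf C_{\rm T}(W^\circ)$, the region given by (1).*

The proof is given in Section VI.

### C. Error averaged over the interference

We return to encoders without cooperation. Now we require only that the average of $e_k(\boldsymbol m'|\boldsymbol m)$ over the interfering messages $(m_j)_{j\ne k}$ be at most $\lambda$, for all $k$, $m_k$ and $\boldsymbol m'$. Unlike the average criterion of [5, Section III-B], this keeps the worst case over the sender's own message.

Call $x,x'\in\mathcal X_k$ equivalent if $W(\cdot|x,s)=W(\cdot|x',s)$ for all inputs $s$ of the other senders. Let $\mathcal X_k^\star$ contain one cheapest letter from each equivalence class.

**Theorem 4.** *Let $W$ be any finite $K$-MAC, and let $\Phi_k>\min\phi_k$ for all $k$. With errors averaged over the interfering messages, the DI capacity region is given by*

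$$
0\le R_k\le\max_{p\in\mathcal P(\mathcal X_k^\star):\ \mathbb E_p[\phi_k]\le\Phi_k}H(p),\qquad k\in[K].
$$

*Proof.* Replacing letters by their representatives preserves all output distributions and does not increase the cost. So we may assume $\mathcal X_k=\mathcal X_k^\star$. As in Proposition 1, two messages of one sender cannot share a codeword if $\lambda<1/2$. Counting types gives the converse.

For achievability, disregard senders with a single letter. Given distributions $p_1,\dots,p_K$, let $\overline W_k$ be the channel of sender $k$ when the other inputs are drawn independently from the $p_j$. For $x\ne x'$, the difference $\overline W_k(\cdot|x)-\overline W_k(\cdot|x')$ is polynomial in $(p_j)_{j\neq k}$, and it is nonzero at some tuple of point masses. The set of feasible tuples is convex and has nonempty interior. Hence we may assume, with arbitrarily small loss in entropy, that all $p_k$ have full support, all cost constraints are strict, and all $\overline W_k$ are injective.

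Fix $0<R_k<H(p_k)$, and choose $\delta\in(0,1/2)$ with $R_k+H_2(\delta)+\delta\log|\mathcal X_k|<H(p_k)$ for all $k$. Call a word of sender $k$ *typical* if each entry of its type is within $n^{-1/3}$ of $p_k$. For large $n$, typical words are admissible.

Fix $k$. Let $u$ be an injective real observable of $\overline W_k$ with estimator $t$, and put $\gamma=\min_{x\ne x'}(u(x)-u(x'))^2$. Accept the word $c^n$ if

$$
\sum_i u(c_i)\big(u(c_i)-t(Y_i)\big)\le\gamma\delta n/4 .
$$

If $x^n$ is sent over $\overline W_k$, the mean of this sum is

$$
\tfrac12\sum_i\big(u(c_i)-u(x_i)\big)^2+\tfrac12\sum_i\big(u(c_i)^2-u(x_i)^2\big).
$$

It is zero for $x^n=c^n$. It is at least $\gamma\delta n/2-O(n^{2/3})$ for typical words at distance at least $\delta n$. By Hoeffding's inequality, the error over $\overline W_k$ tends to zero uniformly over these pairs.

Draw $M_k=\lceil2^{nR_k}\rceil$ words independently from $p_k^n$, for each $k$. For a fixed pair $(c^n,x^n)$ of sender $k$, consider the error averaged over the other random codebooks. Its expectation is the error over $\overline W_k$, and changing one word of sender $j$ changes it by at most $1/M_j$. By McDiarmid's inequality, it exceeds its expectation by more than $\lambda$ with probability at most $\exp(-2\lambda^2/\sum_{j\ne k}M_j^{-1})$. This is doubly exponentially small, so a union bound covers all $k$ and all pairs.

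Finally, delete every word that is atypical or within distance $\delta n$ of another typical word of its codebook. A typical word has probability at most $2^{-nH(p_k)+o(n)}$, so the choice of $\delta$ makes the expected deleted fraction tend to zero. With probability tending to one, at least half of each codebook remains. The deletion then increases each averaged error by a factor of at most $2^{K-1}$. Since $\lambda$ was arbitrary, the theorem follows. ∎

## IV. Examples

There are no cost constraints in this section.

### A. All MACs with two binary inputs

Up to relabeling, the fifteen partitions of $\{0,1\}^2$ give seven skeletons. Theorem 2 yields the following regions, whatever the noise.

| Skeleton output | $\mathsf C_{\rm DI}(W)$ |
|---|---|
| constant | $\{(0,0)\}$ |
| $X_1$ | $[0,1]\times\{0\}$ |
| $X_1\oplus X_2$ | $R_1+R_2\le1$ |
| $X_1X_2$ | $R_1+R_2\le1$ |
| $(X_1,X_1X_2)$ | $\bigcup_{1/2\le p\le1}[0,H_2(p)]\times[0,p]$ |
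| $X_1+X_2$ | zero-error region of the binary adder channel |
| $(X_1,X_2)$ | $[0,1]^2$ |

The two triangles follow from counting outputs and time sharing. They are the correct regions for the noisy modulo-2 adder and multiplier of [5], for crossover probability different from $1/2$. The fifth skeleton is the binary switching channel. Vanroose [15] showed that its zero-error region equals its Shannon region, which is the one listed.

The zero-error region of the adder is a long-standing open problem [16], and Theorem 2 shows that DI over any channel with this skeleton is the same problem. By Yu's bounds [18], which improve on Zhang's converse [17], the DI sum capacity of such a channel lies between $1.3186$ and $1.4801$. It becomes $1.5$ with cooperation at vanishing rate (Theorem 3), and $2$ when errors are averaged over the interference (Theorem 4).

### B. A binary-output channel on which the AVC approach fails

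Let $W(1|a,b)=(1+2a+b)/5$ for $a,b\in\{0,1\}$, with $\mathcal Y=\{0,1\}$. This channel is injective, so $\mathsf C_{\rm DI}(W)=[0,1]^2$.

Suppose, however, that sender 1 uses all of $\{0,1\}^n$, as an unconstrained jammer would. Given $b^n$, draw the $a_i$ independently, with $\Pr(a_i=1)=3/4$ if $b_i=0$ and $\Pr(a_i=1)=1/4$ if $b_i=1$. Then $Y^n$ is uniform for every $b^n$, so sender 2 cannot have even two messages with maximal error below $1/2$. An arbitrarily small redundancy in the code of sender 1 therefore raises the rate of sender 2 from zero to almost one.

### C. Superposition MACs with $K$ senders

Theorem 1 applies to the following families.

- **Linearly independent distinct rows.** Take $\omega=1$ and $d=0$.
- **Additive intensities.** Let $Y$ be binomial with a fixed positive number of trials and success probability $\sum_kp_k(x_k)$. Take $\omega=1$ and $\theta_1=\sum_kp_k(x_k)$.
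- **Noisy OR.** Let $Y$ be binary with $W(0|\boldsymbol x)=\prod_k(1-p_k(x_k))$ and all $p_k<1$. Take $\omega=1$ and $\theta_1=W(0|\cdot)$.
- **Logistic and softmax channels.** Let $W(y|\boldsymbol x)$ be proportional in $y$ to $\prod_kv_k(y,x_k)$, with all $v_k>0$. Take $\omega=W(y_0|\cdot)$ and $\theta_y=W(y|\cdot)/W(y_0|\cdot)$.
- **Additive noise.** Let $Y=\sum_kh_k(X_k)+\Xi$ in a finite abelian group, with arbitrary independent noise $\Xi$. Take $\omega=1$ and $\theta_\chi=\prod_k\chi(h_k(x_k))$ for all characters with $\mathbb E[\chi(\Xi)]\ne0$. These functions determine the Fourier transform of the row.

In particular, $K$ senders with $q$ letters each attain the sum rate $K\log q$ over any injective channel in these families, even if the output is binary.

For a non-injective example, let the $h_k$ in the last family be linear maps between vector spaces over a prime field. Let $V_0$ be the subspace of shifts that preserve the distribution of $\Xi$. The skeleton outputs $\sum_kh_k(x_k)$ modulo $V_0$, and $\mathsf C_{\rm DI}(W)$ is the polymatroid

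$$
\sum_{k\in S}R_k\le\log\Big|\Big(V_0+\sum_{k\in S}\operatorname{im}h_k\Big)\Big/V_0\Big|,\qquad S\subseteq[K].
$$

The upper bounds follow by counting. Each dominant vertex is attained by linear codebooks of length one, obtained by extending a basis of $V_0$ sender by sender.

## V. Proof of Proposition 2

Call codebooks $\mathcal C_k\subseteq\mathcal X_k^\ell$ *exposed* if, for each $k$ and each $c\in\mathcal C_k$, there is a real observable $P_{k,c}$ on $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_K$ with

$$
P_{k,c}(\boldsymbol x^\ell)=0\ \text{ if }x_k^\ell=c,\qquad P_{k,c}(\boldsymbol x^\ell)>0\ \text{ if }x_k^\ell\ne c.\tag{3}
$$

We first show that such inner codes suffice, using a minimum-distance argument as in [1], [4]. We then construct them.

### A. Outer code and error analysis

**Lemma 1.** *If codebooks of admissible words of length $\ell$ are exposed, then $(\frac1\ell\log|\mathcal C_k|)_k\in\mathsf C_{\rm DI}(W,\boldsymbol\phi,\boldsymbol\Phi)$.*

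*Proof.* Let $t_{k,c}$ be a real estimator of $P_{k,c}$. Choose $B,\gamma>0$ such that $|t_{k,c}|\le B$ and every positive value in (3) is at least $\gamma$.

*Encoding.* Fix $\delta\in(0,1/2)$. Greedy selection gives a subset of $\mathcal C_k^N$ whose elements differ pairwise in at least $\delta N$ blocks, and whose size is at least

$$
|\mathcal C_k|^{(1-\delta)N}\,2^{-NH_2(\delta)} .
$$

These are the codewords of sender $k$.

*Identification.* Let $Y^{(1)},\dots,Y^{(N)}$ be the output blocks. The receiver accepts $(c_1,\dots,c_N)$ for sender $k$ if

$$
\sum_{\nu=1}^Nt_{k,c_\nu}(Y^{(\nu)})\le\gamma\delta N/2 .
$$

*Error analysis.* Fix the messages of all senders. The summands are independent. Their sum has mean zero if the tested word was sent, and mean at least $\gamma\delta N$ otherwise. By Hoeffding's inequality, the probabilities of missed and of false identification are both at most $\exp(-\gamma^2\delta^2N/(8B^2))$. Let $N\to\infty$ and then $\delta\to0$. ∎

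### B. Inner code for part a)

Let $T=|\boldsymbol{\mathcal X}|$ and $r\ge2$. Index $\ell=r^T$ channel uses by the array $[r]^T$. A *line* is a set of $r$ positions that agree in all but one coordinate, so there are $Tr^{T-1}$ lines.

Classify the words in $\mathcal X_k^\ell$ by the list of their types on all lines, and let $\mathcal C_k$ be a largest class. There are at most $(r+1)^{|\mathcal X_k|Tr^{T-1}}$ classes, so

$$
\frac1\ell\log|\mathcal C_k|\ge\log|\mathcal X_k|-\frac{T|\mathcal X_k|\log(r+1)}{r}.\tag{4}
$$

We show that these codebooks are exposed. For a set $I$ of positions, let $\mathcal O(I)$ be the linear space of functions $F:\mathcal C\to\mathbb C$ such that, for some $t$,

$$
F(\boldsymbol x^\ell)\prod_{i\in I}\omega(\boldsymbol x_i)=\mathbb E\big[t(Y_I)\,\big|\,\boldsymbol x^\ell\big]\quad\text{for all }\boldsymbol x^\ell\in\mathcal C .
$$

If $I$ and $I'$ are disjoint, then the product of an element of $\mathcal O(I)$ and an element of $\mathcal O(I')$ lies in $\mathcal O(I\cup I')$. Since $\omega$ is observable, $\mathcal O(I)$ contains the constants, and hence $\mathcal O(I)$ grows with $I$. For every single-letter observable $h$,

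$$
h(\boldsymbol x_i)/\omega(\boldsymbol x_i)\in\mathcal O(\{i\}).\tag{5}
$$

In particular, $\theta_j(\boldsymbol x_i)\in\mathcal O(\{i\})$ by Condition 1.

*Recovery from one line.* Fix a position $i$ and a line $\Lambda$ through it. If $\theta_j$ is split as a sum, then $\kappa=\sum_{i'\in\Lambda}\theta_j(\boldsymbol x_{i'})$ depends only on the individual types of the senders on $\Lambda$. It is therefore constant on $\mathcal C$, and

$$
\theta_j(\boldsymbol x_i)=\kappa-\sum_{i'\in\Lambda\setminus\{i\}}\theta_j(\boldsymbol x_{i'}) .
$$

If $\theta_j$ is split as a product, then $\kappa=\prod_{i'\in\Lambda}\theta_j(\boldsymbol x_{i'})$ is a nonzero constant on $\mathcal C$ for the same reason, and

$$
\frac1{\theta_j(\boldsymbol x_i)}=\frac1\kappa\prod_{i'\in\Lambda\setminus\{i\}}\theta_j(\boldsymbol x_{i'}) .
$$

Put $\eta_j=\theta_j$ in the first case and $\eta_j=1/\theta_j$ in the second. In both cases, $\eta_j(\boldsymbol x_i)\in\mathcal O(\Lambda\setminus\{i\})$. The map $\eta=(\eta_1,\dots,\eta_d)$ has the same level sets as $\theta$.

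*Multiplying the estimates.* After removing $i$, the $T$ lines through $i$ are pairwise disjoint. Assigning the factors of each monomial to different lines gives

$$
p(\eta(\boldsymbol x_i))\in\mathcal O\big([r]^T\setminus\{i\}\big)\tag{6}
$$

for every polynomial $p$ of total degree at most $T$.

Fix $\boldsymbol a\in\boldsymbol{\mathcal X}$. For each value of $\eta$ other than $\eta(\boldsymbol a)$, choose an affine function that vanishes at this value and equals one at $\eta(\boldsymbol a)$. Their product $p$ has degree less than $T$, and $p\circ\eta$ is the indicator of the level set containing $\boldsymbol a$.

By injectivity and Condition 2, the rows on this level set are linearly independent. Hence some observable $h$ satisfies $h(\boldsymbol x)=\omega(\boldsymbol a)\mathbb 1\{\boldsymbol x=\boldsymbol a\}$ on it. Multiplying (5) and (6), we obtain

$$
\mathbb 1\{\boldsymbol x_i=\boldsymbol a\}=p(\eta(\boldsymbol x_i))\,\frac{h(\boldsymbol x_i)}{\omega(\boldsymbol x_i)}\in\mathcal O\big([r]^T\big).
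$$

Given $c\in\mathcal C_k$, sum this over all $i$ and all $\boldsymbol a$ with $a_k\ne c_i$. It follows that

$$
P_{k,c}(\boldsymbol x^\ell)=d_H(x_k^\ell,c)\prod_i\omega(\boldsymbol x_i)
$$

is observable on $\mathcal C$. Since $\omega>0$, it satisfies (3). Lemma 1 and (4), with $r\to\infty$, prove part a).

### C. Inner code for part b)

Choose a real observable $v$ with $v(0,0)=v(0,1)=0$ and $v(1,\beta)=\sigma_\beta$, where $\sigma_0,\sigma_1$ are distinct and nonzero. For a binary word $a$, let $S_a$ denote its support.

Let $(\mathcal A_0,\mathcal B_0)$ be uniquely decodable codebooks of admissible words of length $\ell_0$. Then distinct words of $\mathcal B_0$ differ on $S_a$, for every $a\in\mathcal A_0$.

In $\mathcal A_0^r$, keep the words of the most frequent Hamming weight $w$, and greedily select from them a subset $\mathcal A$ with no two words at distance two. This loses a factor polynomial in $r$. Identify $\mathcal B_0$ with a cyclic group, and let $\mathcal B\subseteq\mathcal B_0^r$ consist of the tuples with sum zero. This loses a constant factor. Thus the rates of $(\mathcal A,\mathcal B)$ tend to those of $(\mathcal A_0,\mathcal B_0)$, all words are admissible, and:

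- **(i)** $|S_a\setminus S_{a'}|\ge2$ for distinct $a,a'\in\mathcal A$.
- **(ii)** Distinct words of $\mathcal B$ differ in at least two positions of $S_a$, for every $a\in\mathcal A$.

Write $(a,b)$ for the sent pair, $a'$ and $b'$ for the tested words, and $v_i=v(a_i,b_i)$. Every polynomial that is affine in each $v_i$ is observable. Let $\pi_0,\pi_1$ be the affine functions with $\pi_\beta(\sigma_{\beta'})=\mathbb 1\{\beta=\beta'\}$.

*Case $\sigma_0\sigma_1>0$.* We may assume that both values are positive. Put

$$
P_{1,a'}=\sum_{\alpha\in\mathcal A\setminus\{a'\}}\ \prod_{i\in S_\alpha}v_i,\qquad
P_{2,b'}=\sum_{\alpha\in\mathcal A}\ \sum_{i\in S_\alpha}\pi_{1-b'_i}(v_i)\prod_{j\in S_\alpha\setminus\{i\}}v_j .
$$

By (i), all terms with $\alpha\ne a$ vanish in both sums. So $P_{1,a'}$ is zero for $a=a'$ and positive otherwise. Moreover, $P_{2,b'}$ counts, with positive weights, the positions $i\in S_a$ with $b_i\ne b'_i$. By (ii), it satisfies (3).

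*Case $\sigma_0\sigma_1<0$.* Now $\pi_0(0)>0$ and $\pi_1(0)>0$. Put

$$
P_{1,a'}=\sum_{\beta}\ \prod_{i\in S_{a'}}\pi_{\beta_i}(v_i),\qquad
P_{2,b'}=w-\sum_i\frac{v_i}{\sigma_{b'_i}},
$$

where $\beta$ runs over the binary patterns on $S_{a'}$ that are not restrictions of words of $\mathcal B$.

All terms of $P_{1,a'}$ are nonnegative. If $a=a'$, only the restriction of $b$ could contribute, and it is excluded. If $a\ne a'$, restrict $b$ to $S_{a'}$ and flip one position of $S_{a'}\setminus S_a$. By (ii), this pattern occurs in the sum, and its term is positive.

Finally, $P_{2,b'}=\sum_{i\in S_a}(1-\sigma_{b_i}/\sigma_{b'_i})$. Each term is zero if $b_i=b'_i$ and positive otherwise, so (3) follows from (ii).

In both cases $(\mathcal A,\mathcal B)$ is exposed, and Lemma 1 completes the proof. ∎

## VI. Proof of Theorem 3

Using a facilitator to steer the messages into a good set, and using Dueck's wringing argument [19] for the converse, are ideas from the transmission problem [13], [14]. For identification, we also let the facilitator fix the joint type of the inputs.

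### A. Achievability

If all rows of $W$ are equal, then $\mathsf C_{\rm T}(W^\circ)=\{\boldsymbol 0\}$. So assume that $W$ has positive capacity $C_W$ as a point-to-point channel with input $\boldsymbol x$.

Fix $\boldsymbol R\in\mathsf C_{\rm T}(W^\circ)$ and $\epsilon>0$. For all large $\ell$, there is a transmission code for $W^\circ$ of length $\ell$, with sizes $M_k\ge2^{\ell(R_k-\epsilon)}$ and average error at most $1/2$. Identify its message tuples with the group $G=\prod_k\mathbb Z_{M_k}$.

The set $\mathcal G_0$ of correctly decoded tuples has size at least $|G|/2$, and its elements have distinct output distributions under $W^\ell$. Choose a real observable $u$ of $W^\ell$ that is injective on $\mathcal G_0$. Let $\mathcal G$ be a largest type class in $\mathcal G_0^r$. Its density $\rho$ in $G^r$ is at least $2^{-r}(r+1)^{-|G|}$.

For real $s$ outside the range of $u$, the product $\kappa_s=\prod_{j=1}^r(u(\boldsymbol a_j)-s)$ is a nonzero constant for $\boldsymbol a^r\in\mathcal G$. Therefore

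$$
\frac1{u(\boldsymbol a_i)-s}=\frac1{\kappa_s}\prod_{j\ne i}\big(u(\boldsymbol a_j)-s\big)
$$

is observable on $\mathcal G$. For $|\mathcal G_0|$ distinct values of $s$, the functions on the left form a nonsingular Cauchy matrix. Hence every function of $\boldsymbol a_i$ is observable on $\mathcal G$. In particular, so is $d_H(a_k^r,c)$ for every $c\in\mathbb Z_{M_k}^r$.

Draw $L=\lceil\rho^{-1}(1+r\ln|G|)\rceil$ independent uniform shifts in $G^r$. The probability that some element of $G^r$ is moved into $\mathcal G$ by none of them is at most $|G|^re^{-\rho L}<1$. Fix shifts for which this does not happen. For large $r$, we have $\log L\le2r$.

Sender $k$ uses an outer code in $(\mathbb Z_{M_k}^r)^N$ with distance $\delta N$, as in Lemma 1. For each of the $N$ blocks, the facilitator announces a shift that moves the block into $\mathcal G$. Each sender shifts its own component and sends the corresponding $r$ inner codewords. The facilitator uses at most $2rN$ bits, which is a rate of at most $2/\ell$.

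All senders know $J$, so they can then transmit it jointly. With $\lceil4rN/C_W\rceil$ further channel uses, the maximal error of this transmission tends to zero. The receiver decodes $J$, applies the shifts to the tested word, and runs the test of Lemma 1 with the estimators of the Hamming distances. Shifts preserve these distances, so the error analysis is unchanged.

Letting $N\to\infty$, $\delta\to0$, $\ell\to\infty$ and $\epsilon\to0$ shows that $\boldsymbol R\in\mathsf C^+_{\rm DI}(W)$.

### B. Converse

Consider an $\epsilon$-assisted code with maximal error below $1/2$. As in Proposition 1, the skeleton output $Z^n$ determines the message tuple. Let $\boldsymbol U$ be uniform on a largest set of tuples on which $J$ is constant. Then $X_k^n$ is a function of $U_k$, and $H(\boldsymbol U)\ge\sum_k\log M_k-n\epsilon$. Hence

$$
\sum_{k\in S}\log M_k-n\epsilon\le H(U_S|U_{S^c})=H(Z^n|U_{S^c})\le H(Z^n|X^n_{S^c}).\tag{7}
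$$

For a $K$-tuple $\boldsymbol A$, write $\Delta(\boldsymbol A|V)=\sum_kH(A_k|V)-H(\boldsymbol A|V)\ge0$. This is the conditional divergence between the joint distribution and the product of its marginals. Data processing gives $\Delta(\boldsymbol X^n)\le\Delta(\boldsymbol U)\le n\epsilon$. By the chain rule, and since conditioning reduces entropy,

$$
\Delta(\boldsymbol X^n|V)\ge\Delta(\boldsymbol X_i|V)+\Delta(\boldsymbol X^n|V,\boldsymbol X_i).
$$

Starting from $I=\emptyset$, add a position $i$ to $I$ as long as one exists with $\Delta(\boldsymbol X_i|\boldsymbol X_I)>\sqrt\epsilon$. By the last inequality, this stops with $|I|\le n\sqrt\epsilon$. Then

$$
H(Z^n|X^n_{S^c})\le n\sqrt\epsilon\log|\boldsymbol{\mathcal X}|+\sum_{i=1}^nH(Z_i|X_{S^c,i},\boldsymbol X_I).\tag{8}
$$

Let $Q=(i,\boldsymbol X_I)$ with $i$ uniform on $[n]$. Given $Q$, the distribution of $\boldsymbol X_i$ has average divergence at most $\sqrt\epsilon$ from the product of its marginals. By Pinsker's inequality and the uniform continuity of entropy, replacing it by this product changes each conditional entropy by an amount that tends to zero with $\epsilon$, uniformly in $n$.

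By (7) and (8), the rates satisfy (1) up to an additive term that vanishes with $\epsilon$. Subtracting this term from each rate and truncating at zero gives a point of $\mathsf C_{\rm T}(W^\circ)$. Since this region is closed, the converse follows. ∎

## VII. Conclusions

For superposition MACs and for all MACs with two binary inputs, the maximal-error DI capacity region equals the zero-error region of the skeleton. On these channels noise costs nothing, while equal rows can couple the rates of the senders. For arbitrary finite MACs, we obtained single-letter regions with cooperation at vanishing rate and no cost constraints, and with errors averaged over the interference and budgets above the smallest letter cost.

It remains open whether Proposition 1 is tight for every finite MAC, even for three binary senders and a binary output. Separate encoders can fix their own types, which suffices for split functions. The argument for general channels in Section VI fixes the joint type, and for this it uses the facilitator.
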